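# A Trichotomy in Workflow Resiliency

Claude

*Autonomous unpublished manuscript*

## Complexity and Approximability under User-Independent Constraints

**Abstract.** A workflow is statically resilient if it can be completed after any set of users, up to a given size, has been removed. Fong proved that deciding this property is $\Pi_2^p$-complete, using constraints built from instance-specific relations between users. His proof does not cover separation of duty or other user-independent constraints, and it does not address approximation.

We settle both questions for every finite language of nonempty user-independent relations, with the usual convention that a constraint may repeat a step. If every relation is a conjunction of binding-of-duty constraints, static resiliency is decidable in polynomial time. Otherwise it is $\Pi_2^p$-complete. The hard languages fall into two classes, according to how well one can approximate the least number of users, out of $n$, whose removal blocks the workflow. In the first class, which contains separation of duty, ratio $O(\sqrt{n\log n})$ is achievable in polynomial time with an NP oracle, and ratio $n^{1/2-\varepsilon}$ is $\Pi_2^p$-hard. In the second class, it is $\Pi_2^p$-hard to distinguish workflows that any $\varepsilon n$ users can complete from workflows that the loss of $n^\varepsilon$ users can block.

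## 1 Introduction

An authorization policy determines who may carry out the steps of a business process. The more restrictive it is, the more the process depends on particular people being present. Wang and Li [22] introduced *static resiliency* to measure this dependence: an adversary removes at most $t$ users, and those who remain must still be able to complete the workflow. They showed that the resulting decision problem, SRCP, is NP-hard and lies in $\Pi_2^p$. Fong [10] proved that it is $\Pi_2^p$-complete, and concluded that SAT solvers are unlikely to suffice for it.

Fong's reduction encodes a graph in binary relations between users. The familiar workflow constraints have no access to such relations. Separation of duty, binding of duty and cardinality constraints are *user-independent* [6]: they depend only on which steps share a user. The reduction also protects a user from removal by making $t+1$ copies of that user. Copying defeats separation of duty, since two copies count as different people. Our first question is therefore which user-independent constraints make SRCP $\Pi_2^p$-hard.

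Our second question is quantitative. Hardness of SRCP means that it is difficult to tell whether the smallest blocking set has $t$ users or more. A policy designer may be content with an estimate, and Fong's theorem leaves open how good an estimate a SAT solver can supply.

This paper makes three contributions. They concern finite languages of nonempty user-independent relations, in which constraints may repeat steps, and they are stated precisely in §3.

1. SRCP is $\Pi_2^p$-complete for **every** such language that expresses more than binding of duty (§5.2, §5.3). In particular, separation of duty alone suffices.
2. For a class of constraints that we call *splittable*, a single plan can certify resiliency (§5.1). With $n$ users, this gives an $O(\sqrt{n\log n})$-approximation using an NP oracle. The exponent $1/2$ is optimal for every hard language in this class, unless the polynomial hierarchy collapses.
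3. For every remaining language, even ratio $n^{1-\varepsilon}$ is $\Pi_2^p$-hard (§6).

## 2 Background: Static Resiliency and User-Independent Constraints

### 2.1 Static Resiliency

We follow [6, 10, 22], and write $[m]=\{1,\dots,m\}$. A **workflow authorization policy** $W=(S,\preceq,U,A,C)$ consists of a partially ordered set $(S,\preceq)$ of steps, a set $U\subseteq\mathbb N$ of users, an authorization relation $A\subseteq S\times U$, and a set $C$ of constraints. These are listed explicitly. Throughout, $k=|S|\ge1$ and $n=|U|\ge1$.

A **plan** is a map $\theta:S\to U$. It is **valid** if it satisfies every constraint and $(s,\theta(s))\in A$ for all $s$. A set $V\subseteq U$ **completes** $W$ if some valid plan takes all its values in $V$. The order $\preceq$ does not affect these notions, and our reductions take it to be equality.

**Definition 1.** The **blocking number** $\beta(W)$ is the least size of a set $\Delta\subseteq U$ such that $U\setminus\Delta$ does not complete $W$. The policy is **statically resilient** for budget $t$ if $t<\beta(W)$.

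### 2.2 User-Independent Constraints

A relation $R\subseteq\mathbb N^d$ is **user-independent** if it is invariant under all permutations of $\mathbb N$. A **language** $\Gamma$ is a finite set of nonempty user-independent relations.

In a **$\Gamma$-policy**, each constraint has the form $R(s_1,\dots,s_d)$ with $R\in\Gamma$, and requires $(\theta(s_1),\dots,\theta(s_d))\in R$. The steps $s_i$ need not be distinct. We write $\mathrm{SRCP}(\Gamma)$ for the set of pairs $(W,t)$ in which $W$ is a $\Gamma$-policy that is statically resilient for budget $t$. Separation of duty is the relation $\ne$, and binding of duty is the relation $=$.

The **pattern** of a $d$-tuple is the partition of $[d]$ that groups positions with equal entries. A user-independent relation $R$ is determined by the set $P_R$ of patterns of its tuples. We write $\tau\le\sigma$ if $\tau$ refines $\sigma$. The meet $\tau\wedge\sigma$ is the coarsest common refinement.

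## 3 A Trichotomy for Static Resiliency

Let $\pi_R$ be the meet of all patterns in $P_R$. It records the equalities that $R$ always forces.

**Definition 2.** A relation $R$ is **binding** if $P_R=\{\tau:\tau\ge\pi_R\}$. It is **splittable** if $\sigma\in P_R$ and $\pi_R\le\tau\le\sigma$ imply $\tau\in P_R$. A language is binding, or splittable, if all its relations are.

Binding relations are conjunctions of equalities, and they are splittable. A splittable constraint remains satisfied when one user's work is divided among newcomers, provided the forced equalities are kept. Splittable relations correspond to the *negative* relations of Bodirsky and Chen [2].

**Example.** The following constraints are splittable but not binding:

- separation of duty;
- $s_1\ne s_2\vee s_1\ne s_3$;
- "these $d$ steps involve at least $r$ users," for $2\le r\le d$.

The following constraints are not splittable:

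- $s_1=s_2\vee s_1=s_3$;
- $s_1=s_2\rightarrow s_2=s_3$;
- "these $d$ steps involve at most $r$ users," for $2\le r<d$.

We call it $\Pi_2^p$-hard to distinguish one class of policies from another if a polynomial-time reduction maps the yes-instances of a $\Pi_2^p$-complete problem into the first class and its no-instances into the second.

**Theorem 1.** *Let $\Gamma$ be a language, and fix $0<\varepsilon<1/2$.*

1. *If $\Gamma$ is binding, then the blocking number of a $\Gamma$-policy is computable in polynomial time.*
2. *If $\Gamma$ is splittable but not binding, then $\mathrm{SRCP}(\Gamma)$ is $\Pi_2^p$-complete. Given a $\Gamma$-policy $W$, a polynomial-time algorithm with an NP oracle computes $\hat\beta$ such that*
$$\hat\beta\le\beta(W)\le5\sqrt{n\lceil\log_2(n+1)\rceil}\cdot\hat\beta .$$
*It is $\Pi_2^p$-hard to distinguish $\Gamma$-policies with $\beta>\sqrt n$ from those with $\beta\le n^\varepsilon$.*
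3. *If $\Gamma$ is not splittable, then $\mathrm{SRCP}(\Gamma)$ is $\Pi_2^p$-complete. It is $\Pi_2^p$-hard to distinguish $\Gamma$-policies that are completed by every set of at least $\varepsilon n$ users from those with $\beta\le n^\varepsilon$.*

One satisfiability test always gives ratio $n$, because a satisfiable policy has $1\le\beta\le n$. Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, the best approximation exponents with an NP oracle are therefore $0$, $1/2$ and $1$ in the three cases.

In the middle case we obtain a finer boundary. For rational constants $0<a\le b<1$, consider the following problem.

> **Problem:** $\mathrm{GAP}(\Gamma,a,b)$
>
> **Instance:** A $\Gamma$-policy $W$ with either $\beta(W)>n^b$ or $\beta(W)\le n^a$.
>
> **Question:** Is $\beta(W)>n^b$?

**Theorem 2.** *If $\Gamma$ is not binding and $2b<1+a$, then $\mathrm{GAP}(\Gamma,a,b)$ is $\Pi_2^p$-hard, even on policies with $n^{O(1)}$ steps. If $\Gamma$ is splittable and $2b>1+a$, then for every fixed $c$ it is in NP, as a promise problem, on policies with at most $n^c$ steps.*

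Membership of $\mathrm{SRCP}(\Gamma)$ in $\Pi_2^p$ follows from the definition, as in [22]. The gap results imply its hardness: take $\varepsilon=1/4$ and budget $\lfloor n^{1/4}\rfloor$. We prove Theorem 1(1) now, and the other claims in §5 and §6.

Suppose a constraint $R(s_1,\dots,s_d)$ has positions $i,j$ in one block of $\pi_R$. To **merge** $s_i$ and $s_j$ is to replace them by one step, authorized for the users who were authorized for both. This does not change which sets complete the policy. Merging repeatedly gives a **reduced** policy in polynomial time.

If $\Gamma$ is binding, every plan satisfies the constraints of the reduced policy. The blocking number is then the least number of users authorized for a step. This proves Theorem 1(1). Merging also shows that our reductions may use binding of duty freely.

## 4 Background: A Gap Version of Quantified Satisfiability

Both hardness proofs start from the $\Pi_2^p$-complete problem of deciding a sentence
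$$\Phi=\forall x\in\{0,1\}^m\ \exists z\ \varphi(x,z),$$
where $\varphi$ is a propositional formula [18]. Let $M$ be the length of $\Phi$. By padding, we may assume that $M$ exceeds any given constant.

Lemma 3 below is a variant of Umans's construction for monotone minimum weight word [21, 19]. The idea is his. We prove the precise form that we need from the following consequence of a published theorem.

**Extractor theorem** (Guruswami, Umans and Vadhan [13]). *Fix $\gamma>0$. For all integers $\nu\ge1$ and $\mu\ge2\nu$ there is a map $E:\{0,1\}^\mu\times\{0,1\}^d\to\{0,1\}^\nu$, uniformly computable in polynomial time and with $d=O(\log\mu)$, that has the following property. If $X$ is uniform on a set of at least $2^{2\nu}$ strings and $\omega$ is independent and uniform, then $E(X,\omega)$ is within statistical distance $\gamma$ of uniform.*

Our CNF formulas have **input** variables $y_1,\dots,y_N$ and further **inner** variables. A set $Y\subseteq[N]$ **supports** such a formula if some satisfying assignment makes $y_i$ false for all $i\notin Y$.

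**Lemma 3.** *For every $0<\delta<1$ there is a constant $c$ such that, given $\Phi$ and $N=2^\nu\ge2$, one can construct in time polynomial in $M+N$ a CNF formula $\psi$ with these properties.*

- **(F1)** *Each clause has one to three literals, on distinct variables. Each inner variable occurs at most three times. Each input variable occurs once, unnegated.*
- **(F2)** *If $\Phi$ is true, every $Y\subseteq[N]$ with $|Y|\ge\delta N$ supports $\psi$.*
- **(F3)** *If $\Phi$ is false, there is $D\subseteq[N]$ with $|D|\le(M+\nu)^c$ such that $[N]\setminus D$ does not support $\psi$.*

*Proof.* Take $E$ with $\gamma=\delta/2$ and $\mu=m+1+2\nu$, and identify $\{0,1\}^\nu$ with $[N]$. For a string $x$ of length at most $m$, put
$$B(x)=\{E(x10^{\mu-|x|-1},\omega):\omega\in\{0,1\}^d\}.$$
Distinct strings $x$ give distinct first arguments. Say that $Y$ *exposes* $x$ if $B(x')\cap Y=\emptyset$ for every prefix $x'$ of $x$, including $x$. Call $Y$ *good* if it exposes fewer than $N^2$ strings, and $\varphi(x,\cdot)$ is satisfiable for each exposed $x$ of length $m$.

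The exposed strings are closed under prefixes. A tree search therefore lists them all, or finds $N^2$ of them, in polynomial time. Hence goodness is an NP property. The Cook–Levin construction gives a CNF formula, with at most three literals per clause, in which an assignment to designated variables $y'_1,\dots,y'_N$ extends to a satisfying assignment exactly when $\{i:y'_i=1\}$ is good.

Remove tautologies and repeated literals, and add the clauses $\neg y'_i\vee y_i$. Then replace each variable that occurs more than three times by one copy per occurrence, joining the copies by a cycle of implications [20]. The resulting formula $\psi$ satisfies (F1). A set supports $\psi$ exactly when it has a good subset.

Suppose $|Y|\ge\delta N$. If $Y$ exposed at least $N^2$ strings, the uniform distribution on their encodings would make $E$ miss $Y$ with probability one. This contradicts the extractor theorem. So $Y$ is good whenever $\Phi$ is true, which proves (F2).

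Suppose $\varphi(x^*,\cdot)$ is unsatisfiable. Let $D$ be the union of $B(x')$ over the prefixes $x'$ of $x^*$. Then $|D|\le(m+1)2^d\le(M+\nu)^c$ for a suitable $c$. Every set disjoint from $D$ exposes $x^*$, so it is not good. This proves (F3). ∎

## 5 Splittable Constraints

### 5.1 Certifying Resiliency in NP

Let $\Gamma$ be splittable and let $W$ be a reduced $\Gamma$-policy. Put $\lambda=\lceil\log_2(4k)\rceil$, so that $e^{-\lambda}\le1/(4k)$.

**Definition 3.** A plan has **reserve** $\rho$ if every step has at least $\rho$ authorized users to whom the plan assigns no step at all.

A plan with a large reserve certifies resiliency, because the work of each absent user can be divided among idle users. The random labelling below is a standard device in list colouring [1, 9].

**Lemma 4.** *Let $t\ge1$ be an integer. If $W$ has a valid plan with reserve $2t\lambda$, then $\beta(W)>t$.*

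*Proof.* Let $\theta$ be such a plan, and let $\Delta\subseteq U$ with $1\le|\Delta|\le t$. Call a user *spare* if it is outside $\Delta$ and unused by $\theta$. Every step has at least $t\lambda$ authorized spare users.

Label the spare users independently and uniformly with members of $\Delta$. For a step $s$ with $\theta(s)\in\Delta$, the probability that no authorized spare user has label $\theta(s)$ is at most $(1-1/t)^{t\lambda}\le1/(4k)$. Some labelling therefore provides such a user for each of these steps. Reassign these steps accordingly, and call the new plan $\theta'$.

The plan $\theta'$ respects the authorizations and avoids $\Delta$. Moreover, $\theta'(s)=\theta'(s')$ implies $\theta(s)=\theta(s')$. On a constraint with relation $R$, the pattern of $\theta'$ thus refines that of $\theta$. It is also at least $\pi_R$, because $W$ is reduced. By splittability, $\theta'$ is valid. ∎

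Conversely, a sufficiently resilient policy has such a certificate.

**Lemma 5.** *Let $t,T\ge1$ be integers with $T^2\ge16nt\lambda$. If $\beta(W)>T$, then $W$ has a valid plan with reserve $2t\lambda$.*

*Proof.* Every step has more than $T$ authorized users, since removing them blocks $W$. In particular $T<n$. Put each user into a set $\Delta$ independently with probability $T/(2n)$. By Markov's inequality, $|\Delta|>T$ with probability at most $1/2$.

For each step, the number of its authorized users in $\Delta$ has mean $\mu\ge T^2/(2n)\ge8t\lambda$. By the Chernoff bound, this number is below $\mu/2$ with probability at most $e^{-\mu/8}\le1/(4k)$.

The failure probabilities sum to at most $3/4$. Hence some $\Delta$ of size at most $T$ contains at least $4t\lambda$ authorized users of every step. A valid plan avoiding $\Delta$ exists, and it has the required reserve. ∎

*Proof of the algorithmic claim in Theorem 1(2).* Call $t\in\{0,\dots,n\}$ *small* if $(n+1)^t\le4k$. A small $t$ is *certified* if $\beta(W)>t$. This is an NP property, since one can list a plan for each of the at most $4k$ removal sets. Any other $t$ is *certified* if some valid plan has reserve $2t\lambda$, which is also an NP property.

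By Lemma 4, every certified $t$ is less than $\beta(W)$. The algorithm returns the least uncertified value $\hat\beta$, so $\hat\beta\le\beta(W)$. If $\hat\beta$ is small, equality holds.

Otherwise $\hat\beta\ge1$ and $\lambda\le\hat\beta L$, where $L=\lceil\log_2(n+1)\rceil$. Apply Lemma 5 with $t=\hat\beta$ and $T=\lceil4\hat\beta\sqrt{nL}\rceil$. Since $\hat\beta$ is uncertified, $\beta(W)\le T\le5\hat\beta\sqrt{nL}$. ∎

*Proof of the membership claim in Theorem 2.* Put $t=\lfloor n^a\rfloor$ and $T=\lfloor n^b\rfloor$. Here $\lambda=O(\log n)$, so $2b>1+a$ gives $T^2\ge16nt\lambda$ for large $n$. A valid plan with reserve $2t\lambda$ then exists in yes-instances by Lemma 5, and does not exist in no-instances by Lemma 4. Instances with bounded $n$ have boundedly many steps and are solved directly. ∎

### 5.2 $\Pi_2^p$-hardness for Separation of Duty

Our reduction lets the adversary damage any part of the policy. It runs many checkers for $\psi$, and a checker that fails must draw on a pool of replacements. Other steps occupy nearly all the replacements, so that a limited number of failures can be absorbed, but not the failure of every checker.

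**Lemma 6.** *There is a constant $c$ with the following property. Given $\Phi$, a power of two $p\ge4$ and an integer $r\ge1$, one can construct in time polynomial in $M+p+r$ a $\{\ne\}$-policy $W$ with $n=pr(p+16)$ users such that*

- *if $\Phi$ is true, then $\beta(W)\ge pr/2$;*
- *if $\Phi$ is false, then $\beta(W)\le r(M+\log_2(2p))^c$.*

*Proof.* Apply Lemma 3 with $\delta=1/2$ and $N=2p$. By (F1), an inner variable shares a clause with at most six others. Greedily give each inner variable $v$ a colour $\chi(v)\in[7]$ so that the inner variables of each clause have different colours. The policy is as follows.

1. **Steps.** There are $p^2r-pr+1$ *filler* steps. For each $(i,j)\in[p]\times[r]$ there is a *checker*, with one step for each inner variable of $\psi$ and one for each clause.
2. **Users.** There are $p$ disjoint *pools* $E_1,\dots,E_p$, each of size $pr$. For each $j\in[r]$ there are *input users* $u_{j,1},\dots,u_{j,N}$. Each checker has 14 *private users*, which we name $(\gamma,b)\in[7]\times\{0,1\}$ within that checker. The total is $p^2r+2pr+14pr$.
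3. **Authorization.** Filler steps are authorized for all pool users. The steps of checker $(i,j)$ are authorized for $E_i$ and for the following further users.
   - The step of variable $v$ has $(\chi(v),0)$ and $(\chi(v),1)$.
   - The step of a clause has one user for each literal. This is $u_{j,l}$ for $y_l$, $(\chi(v),0)$ for an inner literal $v$, and $(\chi(v),1)$ for $\neg v$.
4. **Constraints.** Separation of duty is imposed
   - within each checker, between a clause and each of its inner variables;
   - between every step of checker $(i,j)$ and every step of checker $(i,j')$, for $j\ne j'$;
   - between each filler step and every other step.

Consider checker $(i,j)$ in isolation, and let $Y$ be the set of $l$ for which $u_{j,l}$ is available.

Suppose the checker is staffed without pool users. Give $v$ the value $b$ when its step receives $(\chi(v),b)$, and make $y_l$ true exactly when $l\in Y$. The user of each clause step then corresponds to a true literal, so $Y$ supports $\psi$.

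Conversely, suppose $Y$ supports $\psi$ and the private users are available. Staff the variable steps according to a supporting assignment, and give each clause the user of a true literal. The colouring ensures that the constraints within the checker hold, and no pool user is needed.

*Case 1: $\Phi$ is false.* Remove $u_{j,l}$ for all $j\in[r]$ and $l\in D$, with $D$ as in (F3). Each of the $pr$ checkers now needs a pool user. These users must differ from one another and from the pairwise distinct users of the filler steps. That requires $p^2r+1$ pool users, and there are only $p^2r$. Hence $\beta(W)\le r|D|$.

*Case 2: $\Phi$ is true.* Remove a set $\Delta$ of at most $pr/2-1$ users, of which $e$ are pool users and $f$ are not. Call checker $(i,j)$ *damaged* if it has lost a private user, or if more than $p$ of the users $u_{j,l}$ have been removed. A private user belongs to one checker, and each index $j$ belongs to $p$ checkers. So at most $f$ checkers are damaged.

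By (F2), every undamaged checker can be staffed without pool users. Undamaged checkers $(i,j)$ and $(i,j')$ then use disjoint sets of users.

Each pool retains at least $pr/2\ge2r$ users. Give each damaged checker two users of its own from its pool, one for all its variable steps and one for all its clause steps. At least
$$p^2r-e-2f\ \ge\ p^2r-pr+2$$
pool users remain, which suffices for the filler steps. The resulting plan is valid, so $\beta(W)\ge pr/2$. ∎

### 5.3 $\Pi_2^p$-hardness for Every Non-binding Language

To transfer Lemma 6 to other languages, we need gadgets that continue to work after users are removed.

**Definition 4.** A language $\Gamma$ **simulates** a relation $Q$ if the following holds for each fixed $0<\varepsilon<1$. For every sufficiently large user set $U$, one can construct in time polynomial in $n$ a $(\Gamma\cup\{=\})$-policy on $U$, with a tuple of distinct steps called *ports*, such that:

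- **(G1)** every valid plan satisfies $Q$ on the ports;
- **(G2)** for every $V\subseteq U$ with $|V|\ge\varepsilon n$, every assignment of users in $V$ to the ports that satisfies $Q$ extends to a valid plan with values in $V$.

Every language simulates its own relations.

**Lemma 7.** *Suppose $\Gamma$ simulates every relation of $\Gamma'$, and fix $0<\varepsilon<1$. A $\Gamma'$-policy $W'$ with sufficiently many users can be transformed in polynomial time into a $\Gamma$-policy $W$ with the same users, as follows. Every set that completes $W$ completes $W'$, and every set of at least $\varepsilon n$ users that completes $W'$ completes $W$.*

*Proof.* Replace each constraint by a fresh gadget, and bind the ports to the constrained steps. The two claims follow from (G1) and (G2). Then eliminate binding of duty by merging. ∎

To **collapse** $R$ along a partition $\pi$ is to use one variable for each block of $\pi$. The patterns of the resulting relation correspond to the patterns $\sigma\in P_R$ with $\sigma\ge\pi$.

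The next proof uses **Słupecki's theorem** [17]: *on a finite set with at least three elements, a surjective operation that depends on at least two arguments generates all operations by composition with the unary operations and the projections.* Its second case also uses the indicator construction of [14], in the manner of Chen's gadgets for surjective constraint satisfaction [5].

**Lemma 8.** *If $R$ is not binding, then $\{R\}$ simulates $\ne$.*

*Proof.* Let the ports be $x$ and $y$, and let $d$ be the arity of $R$. Steps are authorized for all users unless we say otherwise.

*Case 1: $P_R$ is not closed under coarsening.* Then joining two blocks of some $\pi\in P_R$ gives a pattern outside $P_R$. Collapse $R$ along $\pi$ and reorder the variables. This gives a relation $R'(x_1,\dots,x_m)$ that holds when all entries are distinct, and fails when $x_1=x_2$ is the only equality. If $m=2$, then $R'$ is $\ne$. So assume $m\ge3$.

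Partition $U$ into $q=\lceil2m/\varepsilon\rceil$ groups of size at most $\lceil n/q\rceil$. For every set $F$ of $m-2$ groups, create a step $z_F$ authorized for the users outside those groups. Impose $R'(x,y,z_{F_1},\dots,z_{F_{m-2}})$ for every sequence of distinct sets $F_1,\dots,F_{m-2}$.

A valid plan assigns at least $m-1$ different users to the steps $z_F$. Otherwise some $F$ would cover all these users, and the user of $z_F$ would be unauthorized. If $x$ and $y$ share a user, we can therefore choose $m-2$ steps $z_F$ whose users differ from it and from one another. This violates a constraint, which proves (G1).

For (G2), each $z_F$ has at least $\varepsilon n/2-m$ authorized users in $V$, and the number of these steps is constant. For large $n$ we can give them distinct users that also differ from those of $x$ and $y$.

*Case 2: $P_R$ is closed under coarsening.* Since $R$ is not binding, $\pi_R\notin P_R$. Hence there are $\sigma,\tau\in P_R$ with $\sigma\wedge\tau\notin P_R$. Put $c=d^2\ge4$ and $I=[c]^c$.

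The *indicator* is the policy with step set $[c]^I$ that has the constraint $R(w^1,\dots,w^d)$ whenever $(w^1_i,\dots,w^d_i)\in R$ for all $i\in I$. Its size is constant. For $j\in[c]$, let $\mathbf j\in[c]^I$ be the constant tuple with value $j$.

We claim that a valid plan $f$ of the indicator that uses at least $c$ users assigns distinct users to $\mathbf1,\dots,\mathbf c$. Choose $h:U\to[c]$ so that $h\circ f$ is surjective. Because $P_R$ is closed under coarsening, $R\cap[c]^d$ is preserved by all unary operations on $[c]$, and by the operation $h\circ f$.

However, $R\cap[c]^d$ is not preserved by a binary operation that is injective on $[d]\times[d]$. Such an operation maps two tuples in $[d]^d$ with patterns $\sigma$ and $\tau$ to a tuple with pattern $\sigma\wedge\tau$. Preservation is inherited by compositions, so Słupecki's theorem shows that $h\circ f$ depends on only one argument. Being surjective, it acts on that argument as a permutation. The claim follows.

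The gadget has steps $a_1=x,\ a_2=y,\ a_3,\dots,a_c$. For every set $F$ of $c-1$ users, it has a step $z_F$ authorized for $U\setminus F$. For every sequence $(F_1,\dots,F_c)$ of such sets, it has a copy of the indicator. In that copy, bind $\mathbf j$ to $a_j$, and bind the step $(i_j)_{i\in I}$ to $z_{F_j}$, for each $j\in[c]$. There are at most $n^{c(c-1)}$ copies.

In a valid plan the steps $z_F$ receive at least $c$ different users, by the argument of Case 1. Some copy of the indicator therefore uses at least $c$ users. By the claim, $a_1,\dots,a_c$ receive distinct users. This proves (G1).

For (G2), extend the given users $u_1\ne u_2$ to distinct $u_1,\dots,u_c\in V$, and assign $u_j$ to $a_j$. For each $F$ choose $\iota(F)\in[c]$ with $u_{\iota(F)}\notin F$, and assign that user to $z_F$. In the copy for $(F_1,\dots,F_c)$, put $i=(\iota(F_1),\dots,\iota(F_c))$ and assign $u_{w_i}$ to each step $w$. All constraints and bindings hold. ∎

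*Proof of the hardness claim in Theorem 2.* Choose a rational $a'$ with $\max(0,2b-1)<a'<a$, and positive integers $\xi,\eta$ with $\eta/(2\xi+\eta)=a'$. Fix an integer $\kappa>c/(a-a')$, where $c$ comes from Lemma 6. Let $H$ be the least power of two with $H\ge M^\kappa$, and apply that lemma with $p=H^\xi$ and $r=H^\eta$. Then
$$n=\Theta(H^{2\xi+\eta}),\qquad r=\Theta(n^{a'}),\qquad pr=\Theta(n^{(1+a')/2}).$$

By Lemmas 7 and 8 with $\varepsilon=1/2$, we can convert the policy into a $\Gamma$-policy. Both bounds of Lemma 6 survive, because $pr/2\le n/2$.

Let $M$ be large. A true $\Phi$ gives $\beta\ge pr/2>n^b$, and a false $\Phi$ gives $\beta=O(n^{a'+c/\kappa})\le n^a$. The construction takes time polynomial in $M$. Since $n\ge M$, it has $n^{O(1)}$ steps. ∎

Taking $b=1/2$ and a rational $0<a\le\varepsilon$ completes the proof of Theorem 1(2).

## 6 Unsplittable Constraints

### 6.1 A Canonical Constraint

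Let $\mathsf{odd}(x,y,z)$ hold when $x,y,z$ are all equal or pairwise distinct. We say that some relations **define** $Q$ if $Q$ is expressed over $\mathbb N$ by an existentially quantified conjunction of these relations and equalities.

A definition is also a simulation. A witness involves only constantly many values, so it can be renamed into any sufficiently large $V$ while fixing the ports.

The following lemma is essentially contained in the classification of Bodirsky, Chen and Pinsker [3, Theorem 13]. We include a direct proof.

**Lemma 9.** *If $R$ is not splittable, then $R$ and $\ne$ define $\mathsf{odd}$.*

*Proof.* It suffices to define either of the following:

- **(A)** a relation $H(x,y,z)$ that implies $x=y\rightarrow y=z$ and contains $(1,1,1)$ and $(1,2,3)$;
- **(B)** a relation $J(x,y,u,v)$ that implies $x=y\rightarrow u=v$ and contains $(1,1,2,2)$ and $(1,2,3,4)$.

Indeed, $H(x,y,z)\wedge H(y,z,x)\wedge H(z,x,y)$ is $\mathsf{odd}$, and $\exists u,v\,(J(x,y,u,v)\wedge J(u,v,y,z))$ has type (A).

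*Case 1: $P_R$ is closed under meets.* Then $\pi_R\in P_R$. Choose $\sigma\in P_R$ and a minimal $\tau\notin P_R$ with $\pi_R\le\tau\le\sigma$. Since $\tau\ne\pi_R$, we can split one block of $\tau$ in two to obtain some $\rho\ge\pi_R$. By minimality, $\rho\in P_R$.

Collapse $R$ along $\rho$, with the two halves in positions 1 and 2. The resulting relation $R'$ contains the tuples with distinct entries. It contains a tuple with $x_1=x_2$, but none in which this is the only equality.

Let $\sigma^*$ be the meet of the patterns of $R'$ that join positions 1 and 2. It is a pattern of $R'$, so it has a further equality, and $x_1=x_2$ forces that equality. If the block of positions 1 and 2 contains a third position, projecting onto these three gives type (A). Otherwise another block contains two positions, and projecting onto these four gives type (B).

*Case 2: there are $\sigma,\tau\in P_R$ with $\sigma\wedge\tau\notin P_R$.* Call a relation *loose* if every two positions differ in some tuple. Collapsing $R$ along $\sigma\wedge\tau$ gives a loose relation that has no tuple with distinct entries.

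Add the disequalities between its positions one at a time. The relation eventually becomes empty. At some point, therefore, adding a disequality $x\ne y$ to a loose relation forces an equality $u=v$ between two different positions. Project that loose relation onto $(x,y,u,v)$, where the two pairs may overlap, and call the result $Q$.

The relation $Q$ implies $x=y\vee u=v$. It contains a tuple with $x\ne y$ and a tuple with $u\ne v$. After exchanging $x$ with $y$, and $u$ with $v$, where necessary, it contains $(1,2,e,e)$ for some $e\ne1$, and one of $(1,1,1,3)$ and $(1,1,2,3)$. Put
$$J_0(x,y,u,v)=\exists w\,\bigl(x\ne w\wedge Q(y,w,u,v)\bigr).$$
Then $J_0$ implies $x=y\rightarrow u=v$ and contains $(1,1,2,2)$. Taking $w=y$ shows that it also contains $(1,2,2,3)$ or $(1,2,3,4)$.

The relation $\exists u',v'\,(J_0(x,y,u',v')\wedge J_0(u',v',u,v))$ now has type (B). For $(1,1,2,2)$ take $(u',v')=(3,3)$. For $(1,2,3,4)$ take $(u',v')=(2,3)$ or $(5,6)$, respectively. ∎

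### 6.2 $\Pi_2^p$-hardness

We now prove Theorem 1(3). Let $R\in\Gamma$ be unsplittable. Then $\{R,\ne\}$ simulates $\mathsf{odd}$ by Lemma 9, and $\Gamma$ simulates $\ne$ by Lemma 8. By two applications of Lemma 7, it suffices to treat the language $\{\mathsf{odd},\ne\}$.

Every step must be authorized for almost all users, so authorization cannot offer a choice among a few values. We obtain a choice from the pigeonhole principle instead. In a grid with more cells than there are users, two cells must share a user, and the direction in which they lie will select a literal.

Decreasing $\varepsilon$ strengthens the claim, so assume $q=1/\varepsilon$ is an integer. Take $c$ from Lemma 3 with $\delta=\varepsilon/2$, and fix an integer $\kappa>c/\varepsilon$. Let $N$ be the least power of two with $N\ge M^\kappa$, and construct $\psi$. Put
$$h=21q+1,\qquad g=21qh,\qquad n=gN,\qquad \ell=hN=\varepsilon n/21.$$
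Note that $\ell\ge h\ge3$ and $h\ell>n$. The policy $W$ is as follows.

1. **Users.** The set $U$ consists of disjoint groups $X_1,\dots,X_N$, each of size $g$.
2. **Steps.** Each clause has its own grid of steps, called *cells*, indexed by $(a,b)\in\mathbb Z_\ell^2$. The *lines* of its first, second and third literal, where these exist, are the level sets of $a$, $b$ and $a+b$, respectively. Thus the lines of one literal partition the grid, and lines of different literals meet in exactly one cell. For each literal occurrence, *mark* $h$ of its lines. On each marked line $L$, fix two distinct cells $s_L$ and $t_L$. Auxiliary steps are introduced below.
3. **Authorization.** Every step is authorized for all users, except in (d).
4. **Constraints.**
   - (a) Impose $\mathsf{odd}$ on every three distinct cells of a line.
   - (b) Impose $\ne$ on every two cells of a grid that share no line.
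   - (c) For each pair $L,L'$ of marked lines of complementary literals, add a step $w$. Impose $\mathsf{odd}(s_L,t_L,w)$, $\mathsf{odd}(s_{L'},t_{L'},w)$ and $s_L\ne s_{L'}$.
   - (d) For each marked line $L$ of an input $y_i$ and each user $u\notin X_i$, add a step $z_{L,u}$ authorized for $U\setminus\{u\}$. Impose $\mathsf{odd}(s_L,t_L,z_{L,u})$.

The construction takes polynomial time.

**Lemma 10.** *If $V$ completes $W$, then $\{i:X_i\cap V\ne\emptyset\}$ supports $\psi$.*

*Proof.* Fix a valid plan with values in $V$. By (a), each line is either *uniform*, with a single user, or *rainbow*, with $\ell$ distinct users.

Consider one grid. Since $\ell^2>n$, two cells share a user $u$. By (b) they lie on a line $L$, which must be uniform. A cell outside $L$ shares a line with at most two cells of $L$. It is therefore separated by (b) from some cell of $L$, and does not receive $u$. Every line of another literal has exactly one cell in $L$, so it is rainbow.

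It follows that cells on different lines of $L$'s literal have different users: they either share a rainbow line or are separated by (b). If all $h$ marked lines of this literal were rainbow, they would need $h\ell>n$ users. So one of them is uniform.

Call a literal occurrence *selected* if it has a uniform marked line. We have shown that every clause has a selected occurrence. Complementary occurrences cannot both be selected, since (c) would force $s_L$, $w$ and $s_{L'}$ to share a user. If $y_i$ is selected through a line $L$ with user $u$, then $u\in X_i$, since otherwise (d) would force the unauthorized assignment of $u$ to $z_{L,u}$.

Make a variable true exactly when it has a selected positive occurrence. This satisfies $\psi$, and $y_i$ is true only if $X_i$ meets $V$. ∎

**Lemma 11.** *If $\Phi$ is true, then every $V\subseteq U$ with $|V|\ge\varepsilon n$ completes $W$.*

*Proof.* Set aside seven disjoint *palettes* of $\ell$ users from $V$, and let $V'$ be the rest of $V$. Then $|V'|\ge2\varepsilon n/3$. Put $Y=\{i:|X_i\cap V'|\ge h\}$. From $|V'|\le g|Y|+hN$ we obtain
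$$|Y|\ge\left(\tfrac23-\tfrac1{21}\right)\varepsilon N\ge\delta N.$$
By (F2), $\psi$ has a satisfying assignment whose true inputs have indices in $Y$. Choose one true literal in each clause.

By (F1), each clause shares a variable with at most six other clauses. Give each clause a palette so that clauses sharing a variable have different palettes.

In each grid, make the $\ell$ lines of the chosen literal uniform, with distinct users from the clause's palette. There is one exception: if the chosen literal is $y_i$, give its $h$ marked lines distinct users from $X_i\cap V'$ instead. The lines of the other literals are then rainbow, and (a) and (b) hold. Clauses that share a variable use disjoint sets of users, because each input occurs only once.

In (c), the lines $L$ and $L'$ therefore have disjoint sets of users. At most one of them is uniform, because the chosen literals are true. Give $w$ the user of the uniform line if there is one. Otherwise give it a user of $V$ different from those of $s_L,t_L,s_{L'},t_{L'}$.

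In (d), if $L$ is uniform then its user lies in $X_i$, so it can also be assigned to $z_{L,u}$. Otherwise give $z_{L,u}$ a user of $V$ different from $u$ and from those of $s_L$ and $t_L$. The plan is valid. ∎

If $\Phi$ is true, Lemma 11 applies. If $\Phi$ is false, take $D$ from (F3) and remove the groups $X_i$ with $i\in D$. By Lemma 10 this blocks $W$, so
$$\beta(W)\le g(M+\log_2N)^c=O(n^{c/\kappa})\le n^\varepsilon$$
for large $M$. This completes the proof of Theorem 1. ∎

## 7 Related Work

The closest earlier result is Fong's $\Pi_2^p$-completeness theorem [10], which answered a question left by Wang and Li [22]. Separation of duty is a special case of the type-1 entailment constraints used there, so Theorem 1 implies that theorem. Other work on resiliency includes the parameterized algorithms of Crampton *et al.* [7], the probabilistic model of Mace *et al.* [15], and the controller synthesis approach of Zavatteri and Viganò [23]. We know of no earlier classification of static resiliency by constraint language, nor of tight bounds on its approximability.

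Static resiliency is the complement of an interdiction problem. Grüne and Wulf [12] prove $\Sigma_2^p$-completeness for many unit-cost interdiction problems, using gadgets that make chosen elements invulnerable. Grüne *et al.* [11] treat games with more moves. These are results about exact decision problems. Lemma 6 instead tolerates damage to the checkers, and its cost in users matches the bound of §5.1 in the exponent.

Inapproximability at the second level of the hierarchy was developed by Umans [21] and by Ta-Shma, Umans and Zuckerman [19], whose method underlies §4. Dick and Umans [8] found a square-root threshold for a variant of DNF minimization. What is new here is the realization of such gaps in every non-binding language, together with the matching certificate for splittable languages.

User-independent relations are known in constraint satisfaction as equality relations. Their satisfiability problems were classified by Bodirsky and Kára [4], their quantified problems were studied in [2], and their definability structure was described in [3]. Osipov and Wahlström [16] study the deletion of constraints. In those classifications the domain is infinite. Ours depends on a finite supply of users, on authorization, and on gadgets that survive the loss of users.

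## 8 Conclusion and Future Work

We have classified static resiliency for finite user-independent languages. Every language that goes beyond binding of duty is $\Pi_2^p$-complete. Among these languages, splittability determines whether the best approximation exponent with an NP oracle is $1/2$ or $1$, unless the polynomial hierarchy collapses.

Several questions remain.

1. Can the logarithmic factor be removed from the ratio in Theorem 1(2)?
2. Our ratios are measured in users, and our hard instances have many steps. What are the best ratios as a function of the number of steps?
3. Do one-shot, decremental and dynamic resiliency admit similar classifications?
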